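# Counting by Supersampling: A Square-Root Law for Samples vs. Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We receive a stream of IID uniform samples from an unknown data set $S\subseteq[n]$ and wish to know its size. How many samples $t$ does an algorithm with $s$ bits of memory need to estimate $|S|$ up to a factor $1\pm\epsilon$? Collision counting gives the trade-off $s\cdot t\approx n/\epsilon^2$. We show that this is the wrong answer once the stream is longer than the data set. For all $s\le\min\{\epsilon^{-2},(\epsilon n)^2\}$, the optimal trade-off is $s\cdot t^2\approx n^2/\epsilon^2$. Thus, with small memory, the error falls as $1/t$ instead of $1/\sqrt t$, and it can fall no faster. We determine the sample complexity up to logarithmic factors for every accuracy and every memory size above $C\log n$. The algorithm is elementary. The lower bound rests on a second-order inequality for the Hellinger distances between transcripts of a multiparty protocol.

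**Keywords and phrases** data streams, sample complexity, capture–recapture, communication complexity

## 1 Introduction

Crouch, McGregor, Valiant, and Woodruff [6] proposed *supersampling* as a way to save memory: draw items from a data set with replacement, possibly many times over, and let the redundancy make up for the lack of space. In their graph model, for example, the stream consists of uniform samples from an edge set. Perhaps the most basic thing to ask about such a data set is how large it is.

Formally, the stream consists of IID samples from the uniform distribution on an unknown nonempty set $S\subseteq[n]$. We must output a number in $(1\pm\epsilon)|S|$ with probability at least $2/3$. The collision probability of this distribution is $1/|S|$, so the estimator of [6] applies, and its variance calculation gives $s\cdot t=\tilde O(n/\epsilon^2)$ when memory is the bottleneck. (Throughout, tildes hide powers of $\log n$ only.) That estimator averages short independent experiments, so it makes no use of the fact that a long stream contains *every* item many times. This suggests two questions:

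1. Can an algorithm that is far too small to store the data set profit from having seen all of it?
2. If so, what is the true rate of exchange between samples, space, and accuracy?

**Capture–Recapture and Distinct Elements.** Estimating a population by marking individuals and waiting for them to reappear is classical [15]. See [2] for a version without memory constraints and [10] for one that stores a limited number of samples. The closest earlier work is by Woodruff [17], who studied the number of distinct elements in exactly these streams. For $t\ge|S|=\Omega(\epsilon^{-2})$ he obtained space $\tilde O(1+|S|/(\epsilon^2t))$, again an inverse-linear trade-off. He also proved an $\Omega(\epsilon^{-2})$ lower bound when $t$ and $|S|$ are both $\Theta(\epsilon^{-2})$.

**Testing with Limited Memory.** Diakonikolas et al. [7] proved sample–space lower bounds for uniformity testing. These are tight in a range where there are fewer samples than domain elements. Canonne and Yang [4] used hashing to get a uniformity tester whose sample complexity scales as $1/\sqrt s$, without a matching lower bound. In that problem the samples are compared with a known distribution. In ours, both hypotheses are uniform on unknown sets.

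**Gap-Hamming.** The usual source of an $\epsilon^{-2}$ in streaming lower bounds is the gap-Hamming problem. Round elimination gives a bound for it that decays quadratically in the number of rounds [3], but the decay is an artifact of the method [5]. In our problem the same decay is the truth, with the number of repetitions of the data set in the role of the number of rounds.

**Our Results.** Let $n$ be sufficiently large, $0<\epsilon\le1/100$, and $s\ge C\log n$ for a suitable constant $C$. We show that the optimal number of samples is

$$\tilde\Theta\left(\min\left\{\frac{\sqrt n}{\epsilon},\,n\right\}+\min\left\{\frac{n}{\epsilon^2s},\ \frac{n}{\epsilon\sqrt s},\ \frac{n^2}{s}\right\}\right).\tag{1}$$

Our main contribution is the term $n/(\epsilon\sqrt s)$, which governs (1) whenever $s\le\min\{\epsilon^{-2},(\epsilon n)^2\}$.

1. *Upper Bound.* A deterministic algorithm attains (1). With logarithmic space it takes $\tilde O(n/\epsilon)$ samples, whereas an algorithm that stores $O(1)$ samples and only tests them for equality needs $\Omega(n/\epsilon^2)$. See Section 2.
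2. *Communication.* Suppose $T$ players each hold a random constant fraction of $S$, and each broadcasts $s$ bits. In Section 3 we show that estimating $|S|$ requires $T\sqrt s=\tilde\Omega(1/\epsilon)$ or $Ts=\tilde\Omega(n)$. This is the technical core of the paper.
3. *Lower Bound.* In Section 4 we deduce that (1) is optimal, even for randomized, non-uniform algorithms.

For comparison with [17], take $t=\tau n$ with $\tau\ge C\log n$, so that the stream contains all of $S$ with high probability. Counting its distinct elements then takes $\tilde\Theta(1+\min\{1/(\epsilon\tau)^2,\ n/\tau\})$ bits. The earlier upper bound was $\tilde O(1+1/(\epsilon^2\tau))$.

## 2 The Upper Bound

Both of our algorithms mark a subset of $S$ and then measure how often it is hit.

▶ **Lemma 1.** *Suppose we know the size of a set $H\subseteq S$ with $|H|/|S|\ge\gamma$, and can test whether a sample lies in $H$. Then $q=\lceil40/(\gamma\epsilon^2)\rceil$ further samples give a $(1\pm\epsilon)$ estimate of $|S|$ with probability at least $9/10$.*

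**Proof.** The number $X$ of hits is binomial with mean $q|H|/|S|\ge40/\epsilon^2$. By Chebyshev's inequality it is within a factor $1\pm\epsilon/2$ of its mean with probability at least $9/10$. Output $q|H|/X$. ◀

**Marking by Storing.** Let $k\le n$. Read $20k$ samples and let $H$ consist of the distinct values seen, keeping at most $k$. Until $|H|\ge\min\{k,|S|/2\}$, each sample is new with probability at least $1/2$. By Markov's inequality, $|H|/|S|\ge k/(2n)$ with probability at least $9/10$. Lemma 1 then gives an algorithm that stores $k$ values and uses

$$O\big(k+n/(\epsilon^2k)\big)\tag{2}$$

samples. No algorithm of this kind improves on the second term. Say that an *equality algorithm* is one that holds at most $k$ samples and learns about a new sample only which stored samples it equals. Its other memory is unrestricted.

▶ **Proposition 2.** *For $k\le n/4$ and $\epsilon\ge1/n$, an equality algorithm needs $\Omega(n/(\epsilon^2k))$ samples.*

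**Proof.** It must distinguish the sizes $N=\lceil n/2\rceil$ and $N'=N+\lceil2\epsilon n\rceil$. When it holds $j\le k$ distinct values, the $\chi^2$ divergence between the two laws of its next observation is

$$\frac{(j/N-j/N')^2}{(j/N)(1-j/N)}=O(\epsilon^2k/n).$$

This also bounds the KL divergence. Apply the chain rule and Pinsker's inequality. ◀

**Marking by Sweeping.** Lemma 1 does not require $H$ to be stored. An initial segment of $S$ is described by a threshold and a count, and a long stream lets us extend the segment while keeping the count exact. The procedure is that of multi-pass sorting [13], with a long run of samples standing in for a pass.

▶ **Theorem 3.** *There is a deterministic $s$-bit algorithm whose sample complexity is at most (1).*

**Proof.** Let $k=\min\{n,\Theta(s/\log n)\}\ge1$ be the number of values we can store alongside a few $O(\log n)$-bit counters. Start with $\theta=c=0$ and run $r\le n$ phases of $\lceil3n\ln n\rceil$ samples each. During a phase, keep the $k$ smallest distinct values exceeding $\theta$. At its end, add the number of kept values to $c$ and move $\theta$ to the largest of them, if there is one.

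With probability at least $1-1/n$, every phase contains every element of $S$. Then $H=\{x\in S:x\le\theta\}$ has exactly $c=\min\{rk,|S|\}$ elements. Taking $r=\lceil n/k\rceil$ counts $S$ exactly with $\tilde O(n^2/k)$ samples. If $r=\lceil1/(\epsilon\sqrt k)\rceil$ is smaller, use this value instead and apply Lemma 1 with $\gamma=rk/n$. The cost is

$$O\left(rn\log n+\frac{n}{rk\epsilon^2}\right)=\tilde O\left(n+\frac n{\epsilon\sqrt k}\right).$$

If $k\le\epsilon^{-2}$, the better of these two bounds is at most (1). If $k>\epsilon^{-2}$, use (2) with $\min\{k,\lceil\sqrt n/\epsilon\rceil\}$ stored values. ◀

## 3 The Communication Game

Let $n$ be a large multiple of $16$, and let $1\le b\le n/16$ and $s\ge1$. There are $T\le n$ players. Each independently receives a uniformly random $b$-tuple of *distinct* elements of $S$. They speak once each, in order. A message takes at most $2^s$ values and may depend on the player's tuple, all earlier messages, and private coins.

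▶ **Theorem 4.** *Let $M=3n/8$ and let $\Delta\le n/20$ be a positive even integer. The laws of the messages for a uniformly random $S$ of size $M$, and for one of size $M+\Delta$, are at total variation distance*

$$O(\log n)\cdot\left(\sqrt{\frac{sT}{n}}+\frac{\Delta}{n}\,T\sqrt s\right).$$

As in [1], we represent the law of a transcript by its vector of square roots. Deleting one random element of $S$ moves this vector by squared distance $\tilde O(sT/n)$, which is far too much to pay $\Delta$ times. We will show that, on average, *adding* an element moves it to almost the same place as *deleting* one. The squared error in this comparison is essentially $\tilde O(sT^2/n^2)$, and this second-order quantity is what controls the information about $|S|$.

We use a form of the level-one inequality (cf. [16]). Recall that if $\beta_1,\dots,\beta_a$ are negatively associated, then their pairwise covariances are nonpositive. Moreover, $\mathbf E\prod_i g_i(\beta_i)\le\prod_i\mathbf Eg_i(\beta_i)$ whenever the $g_i\ge0$ are all nondecreasing or all nonincreasing. The indicators of the elements missed by a uniform sample are negatively associated, whether it is drawn with or without replacement [9, 11].

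▶ **Lemma 5.** *Let $\beta_1,\dots,\beta_a\in[0,2]$ be negatively associated, each with mean $1$. Let $W$ be a jointly distributed variable with at most $2^s$ values. Then $\mathbf E\|\mathbf E[\beta-\mathbf 1\mid W]\|^2\le3s$.*

**Proof.** Split a vector $v$ into its positive and negative coordinates. Cauchy–Schwarz, negative association, and Hoeffding's lemma give $\mathbf Ee^{\langle v,\beta-\mathbf 1\rangle}\le e^{\|v\|^2}$. Suppose a value of $W$ has probability $q$, and $\beta-\mathbf 1$ has conditional mean $\mu$ given this value. By Jensen's inequality, $qe^{\langle v,\mu\rangle}\le e^{\|v\|^2}$. Taking $v=\mu/2$ gives $\|\mu\|^2\le4\ln(1/q)$, whose average is at most $4s\ln2$. ◀

### 3.1 Technique: Deleting Elements from One Player's Set

We first smooth the protocol. Before using her tuple, each player replaces each entry independently, with probability $n^{-3}$, by a uniform element of $[n]$. Her behavior on tuples with repeats is defined arbitrarily. This changes the law of the messages by at most $Tb/n^3\le1/n$, which the bound in Theorem 4 absorbs.

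Now changing one entry of a tuple changes the probability of any message by a factor of at most $n^4$. In particular, the set of possible messages does not depend on the tuple, and all ratios below are positive and finite. Put

$$\lambda=4\ln n,\qquad\Phi(x)=x-1-\ln x\ge0.$$

Fix a player and the earlier messages. Let $f_A$ be the law of her message $W$ when her tuple $Y$ is drawn from a set $A$. We write $A-i$ and $A+i$ for deleting and adding an element. Let $a=|A|\ge3b$. For distinct $i,j\in A$ and $W\sim f_A$, define

$$\ell_i=\frac{f_{A-i}(W)}{f_A(W)},\qquad\ell_{ij}=\frac{f_{A-i-j}(W)}{f_A(W)},\qquad C_{ij}=\frac{\ell_{ij}}{\ell_i\ell_j}.$$

Let $B_i$ indicate that $i$ is absent from $Y$. Set $\alpha=\frac{a-b}a$ and $\alpha'=\frac{a-b-1}{a-1}$, both of which are at least $1/2$. By Bayes' rule,

$$\mathbf E[B_i\mid W]=\alpha\ell_i,\qquad\mathbf E[B_iB_j\mid W]=\alpha\alpha'\ell_{ij}.\tag{3}$$

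Since $\sum_iB_i=a-b$ always, it follows that

$$\sum_i\ell_i=a,\qquad\sum_{j\ne i}\ell_{ij}=(a-1)\ell_i.\tag{4}$$

Finally, let $d_i(A)=\mathbf E[-\ln\ell_i]=\mathbf E\,\Phi(\ell_i)$. This is the divergence $\mathrm{KL}(f_A\,\|\,f_{A-i})$.

▶ **Lemma 6.** *We have $0\le d_i(A)\le\lambda$ and $\sum_{i\in A}d_i(A)\le12\lambda s$.*

**Proof.** If $i$ occurs in $Y$, replace it by a uniform unused element of $A$. This changes at most one entry and yields a uniform tuple from $A-i$. Hence $\ell_i\ge e^{-\lambda}$, which proves the first claim.

For $x\ge1/2$ we have $\Phi(x)\le(x-1)^2/x\le2(x-1)^2$, and for $e^{-\lambda}\le x<1/2$ we have $\Phi(x)\le\lambda$. So $\Phi(\ell_i)\le4\lambda(\ell_i-1)^2$. Apply Lemma 5 with $\beta_i=B_i/\alpha$, using (3). ◀

The interaction between two deletions is $-\ln C_{ij}=(1-C_{ij})+\Phi(C_{ij})$. Its two parts need different treatment.

**Issue 1: The Linear Term.** We will sum $1-C_{ij}$ against weights created by the other players. The identities (4) let us pay only for the deviation of these weights from a constant.

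▶ **Lemma 7.** *For every value of $W$ and every $v\in\mathbb R^A$,*

$$\sum_{i\ne j}v_iv_j(\ell_i\ell_j-\ell_{ij})\le\sum_i\ell_i(v_i-1)^2+\sum_i\ell_i(1-\ell_i)v_i^2.$$

**Proof.** The left side equals $-Q(v)+\sum_i\ell_i(1-\ell_i)v_i^2$, where

$$Q(v)=\sum_{i\ne j}\ell_{ij}v_iv_j+\sum_i\ell_iv_i^2-\Big(\sum_i\ell_iv_i\Big)^2.$$

By (4), the symmetric matrix of $Q$ has zero row sums. Thus $Q(v)=Q(w)$ for $w=v-c\mathbf 1$, where we choose $c$ so that $\sum_i\ell_iw_i=0$. By (3),

$$0\le\frac1\alpha\mathbf E\Big[\Big(\sum_iw_iB_i\Big)^2\,\Big|\,W\Big]=\alpha'\sum_{i\ne j}\ell_{ij}w_iw_j+\sum_i\ell_iw_i^2.$$

Since $\alpha'\ge1/2$, we get $-Q(w)\le\sum_i\ell_iw_i^2$. Our choice of $c$ minimizes $\sum_i\ell_i(v_i-c)^2$, so this is at most $\sum_i\ell_i(v_i-1)^2$. ◀

**Issue 2: The Remainder.** Define

$$\rho_i(A)=\mathbf E\sum_{j\in A-i}\ell_j\Phi(C_{ij})$$

for $i\in A$, and $\rho_i(A)=0$ for $i\notin A$. We do not bound this for a fixed $A$. Instead we remove a random number of random elements first. This adapts the idea of reducing correlations by conditioning on random coordinates [12, 14].

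Let $R=n/16$. A *mask* $Z$ consists of the first $z$ entries of a uniformly random permutation of $[n]$, where $z$ is independent and uniform in $\{0,\dots,R-1\}$.

▶ **Lemma 8.** *Let $n/4\le|S|\le n/2$ and $h_i=\mathbf E_Z\,\rho_i(S\setminus Z)$. Then $h_i=O(\lambda)$ for each $i\in S$, and $\sum_{i\in S}h_i=O(\lambda s)$.*

**Proof.** We first show that for $i\in A$,

$$\rho_i(A)\le\sum_{j\in A-i}\big(d_i(A-j)-d_i(A)\big).\tag{5}$$

A change of measure gives $d_i(A-j)=\mathbf E[\ell_j(-\ln\ell_i-\ln C_{ij})]$. By (4), $\sum_{j\ne i}\ell_j=(a-1)+(1-\ell_i)$. So the right side of (5) equals

$$\mathbf E[(\ell_i-1)\ln\ell_i]-\mathbf E\sum_{j\ne i}\ell_j\ln C_{ij}.$$

The first term is nonnegative. Again by (4), $\sum_{j\ne i}\ell_j(C_{ij}-1)=\ell_i-1$, which has mean zero. Hence the second term, with its sign, equals $\rho_i(A)$. This proves (5).

Let $N=|S|$. For $0\le q\le R$, let $u_i(q)$ be the mean of $d_i(A)$ when $A$ is obtained from $S$ by deleting $q$ random elements other than $i$. All these sets have size at least $3n/16\ge3b$. By (5), $u_i$ is nondecreasing, and

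$$\mathbf E\big[\rho_i(S\setminus Z)\ \big|\ i\notin Z,\ |Z\cap S|=q\big]\le n\,\big(u_i(q+1)-u_i(q)\big).$$

The expected number of prefixes of a random permutation that contain exactly $q$ elements of $S$ is $(n+1)/(N+1)\le4$. Therefore $\Pr[|Z\cap S|=q]\le4/R$. Summing over $q<R$, the differences telescope and give $h_i\le64\,u_i(R)$.

By Lemma 6, $u_i(R)\le\lambda$. Also, for a uniform $(N-R)$-subset $A$ of $S$,

$$\sum_{i\in S}u_i(R)=\frac N{N-R}\,\mathbf E\sum_{i\in A}d_i(A)\le16\lambda s.\qquad◀$$

### 3.2 A Four-Point Inequality

Give each player $r$ an independent mask $Z_r$ and draw her tuple from $S\setminus Z_r$. By symmetry, the tuples are still independent and uniform over $S$, so the law of the messages is unchanged. The players ignore the masks, but we include them in the *transcript* $(Z_1,W_1,\dots,Z_T,W_T)$.

For $|S|\ge n/8$, let $P_S$ be the law of the transcript. Let $\psi_S=\sqrt{P_S}$, a unit vector indexed by transcripts. Put $G=12\lambda sT$.

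▶ **Lemma 9.** *For every $S$ with $n/4\le|S|\le n/2$,*

$$\sum_{i\in S}\|\psi_S-\psi_{S-i}\|^2\le G,\tag{6}$$

$$\sum_{i\ne j\in S}\Big(\langle\psi_{S-i},\psi_{S-j}\rangle-\langle\psi_S,\psi_{S-i-j}\rangle\Big)\le O(\lambda^2sT^2).\tag{7}$$

**Proof.** All expectations are under $P_S$. Let $\ell_i^r$ and $C_{ij}^r$ be the quantities of Section 3.1 for player $r$, the preceding messages, and $A=S\setminus Z_r$. Set $\ell_i^r=1$ if $i\in Z_r$, and $C_{ij}^r=1$ if $i$ or $j$ is in $Z_r$. The law of the masks does not depend on $S$, so

$$L_i:=\frac{P_{S-i}}{P_S}=\prod_r\ell_i^r,\qquad\frac{P_{S-i-j}}{P_S}=L_iL_j\prod_rC_{ij}^r.$$

Each $\ell_i^r$ has conditional mean $1$ given the earlier rounds. Hence the product $X$ of the $\ell_i^r$ over any fixed set of rounds has mean $1$, and

$$\mathbf E(\sqrt X-1)^2=2\,\mathbf E(1-\sqrt X)\le\mathbf E[-\ln X].\tag{8}$$

Each round contributes a nonnegative amount to the right side. By Lemma 6, these contributions total at most $G$ over all rounds and all $i$. Taking $X=L_i$ proves (6).

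Since $1-e^x\le-x$, the left side of (7) is

$$\mathbf E\sum_{i\ne j}\sqrt{L_iL_j}\Big(1-\prod_r\sqrt{C_{ij}^r}\Big)\le\frac12\sum_r\mathbf E\sum_{i\ne j}\sqrt{L_iL_j}\,\Big((1-C_{ij}^r)+\Phi(C_{ij}^r)\Big).$$

Fix $r$ and drop the superscript. It suffices to show that this round contributes at most $O(\lambda G)$.

*The linear term.* Let $K_i=L_i/\ell_i$ be the product over all other rounds. Lemma 7 holds pointwise, so we may apply it on $S\setminus Z_r$ with $v_i=\sqrt{L_i}/\ell_i$. This gives

$$\sum_{i\ne j}\sqrt{L_iL_j}\,(1-C_{ij})\le\sum_{i\in S}\big(\sqrt{K_i}-\sqrt{\ell_i}\big)^2+\sum_{i\in S}(K_i-L_i).$$

Here we extended the sums to the masked elements, which adds nonnegative terms to the first and zeros to the second. The second sum has mean zero. For the first, use

$$(\sqrt{K_i}-\sqrt{\ell_i})^2\le2(\sqrt{K_i}-1)^2+2(\sqrt{\ell_i}-1)^2.$$

By (8), its mean is at most $2G$.

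*The remainder.* For each later round $r'$, the conditional mean of $(\ell_i^{r'}\ell_j^{r'})^{1/2}$ is at most $1$ by Cauchy–Schwarz. Since $\Phi\ge0$, we may drop these factors. Let $J_i=\prod_{r'<r}\ell_i^{r'}$. Using $\sqrt{J_iJ_j\ell_i\ell_j}\le(J_i\ell_j+J_j\ell_i)/2$ and the symmetry of $C_{ij}$,

$$\mathbf E\sum_{i\ne j}\sqrt{L_iL_j}\,\Phi(C_{ij})\le\mathbf E\sum_iJ_i\sum_{j\ne i}\ell_j\Phi(C_{ij})=\mathbf E\sum_iJ_ih_i.$$

The numbers $h_i$ are those of Lemma 8, determined by the earlier messages. Now $J_i\le2+2(\sqrt{J_i}-1)^2$, so Lemma 8 and (8) give

$$\mathbf E\sum_iJ_ih_i\le2\,\mathbf E\sum_ih_i+O(\lambda)\sum_i\mathbf E(\sqrt{J_i}-1)^2=O(\lambda s+\lambda G).$$

Summing over the $T$ rounds proves (7). ◀

### 3.3 From Four Points to Set Sizes

**Proof of Theorem 4.** All set sizes used below lie in $[n/4,n/2]$. Let $(S,S')$ be a uniformly random pair of $N$-sets that differ by one swap. For a transcript $\pi$, define

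$$p_N(\pi)=\mathbf E\,\psi_S(\pi)^2,\qquad w_N(\pi)=\big(\mathbf E\,\psi_S(\pi)\psi_{S'}(\pi)\big)^{1/2}.$$

Also let $e_N=1-\mathbf E\langle\psi_S,\psi_{S'}\rangle$. Then $p_N$ is the law of the transcript for a random $N$-set. We have $w_N^2\le p_N$ pointwise and $\sum_\pi(p_N-w_N^2)=e_N$. Passing through $S\cap S'$ and using (6), we get $e_N=\frac12\mathbf E\|\psi_S-\psi_{S'}\|^2\le2G/N$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$,

$$\|\sqrt{p_N}-w_N\|^2\le e_N\le8G/n.\tag{9}$$

We will show that $w_N$ moves slowly with $N$, and pay for (9) only at the two ends.

*Adding versus deleting.* For $|S|=N$, let $\psi_S^-$ be the average of $\psi_{S-i}$ over $i\in S$, and let $\psi_S^+$ be the average of $\psi_{S+j}$ over $j\notin S$. For a uniform $N$-set $S$, expanding the squares gives

$$\mathbf E\|\psi_S^-\|^2=1-e_{N-1}+\frac{e_{N-1}}N,\qquad\mathbf E\|\psi_S^+\|^2=1-e_{N+1}+\frac{e_{N+1}}{n-N}.$$

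Averaging (7) over sets of size $N+1$ gives

$$\mathbf E\langle\psi_S^+,\psi_S^-\rangle\ge1-e_N-O(\lambda^2sT^2/n^2).$$

Hence $D_N^2:=\mathbf E\|\psi_S^+-\psi_S^-\|^2$ satisfies

$$D_N^2\le2e_N-e_{N-1}-e_{N+1}+\kappa,\qquad\kappa=O(\lambda^2sT^2/n^2).$$

Multiply by $2\Delta-|N-M|$ and sum over $|N-M|<2\Delta$. The weights total $4\Delta^2$, and the second differences sum to $2e_M-e_{M-2\Delta}-e_{M+2\Delta}\le2e_M$. Therefore

$$\Delta\sum_{M<N<M+\Delta}D_N^2\le16G/n+4\Delta^2\kappa.\tag{10}$$

*Forgetting the set.* Define vectors $x_N^\pm$ by $x_N^\pm(\pi)=(\mathbf E\,\psi_S^\pm(\pi)^2)^{1/2}$. The triangle inequality in $L^2$, applied for each $\pi$, gives $\|x_N^+-x_N^-\|\le D_N$. Expanding the squares once more, we have pointwise

$$(x_N^-)^2=w_{N-1}^2+\frac{p_{N-1}-w_{N-1}^2}{N},\qquad(x_N^+)^2=w_{N+1}^2+\frac{p_{N+1}-w_{N+1}^2}{n-N}.$$

Thus $\|x_N^\pm-w_{N\pm1}\|^2=O(G/n^2)$, and so

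$$\|w_{N+1}-w_{N-1}\|\le D_N+O(\sqrt G/n).$$

Sum this over $N=M+1,M+3,\dots,M+\Delta-1$. By Cauchy–Schwarz, (10), and (9),

$$\|\sqrt{p_M}-\sqrt{p_{M+\Delta}}\|=O\left(\sqrt{G/n}+\frac\Delta n\,\lambda T\sqrt s\right).$$

The left side bounds the total variation distance between the transcripts, and hence between the messages. ◀

## 4 The Lower Bound

A streaming algorithm now means any machine with at most $2^s$ states. Its transitions and its output may be randomized and may depend on the position in the stream.

We would like to cut the stream into blocks and give one block to each player. However, a block of IID samples contains repeats, and a player who sees the whole block could estimate $|S|$ by counting them. We must therefore use the memory bound a second time, inside each block.

### 4.1 Collisions Within a Block

Streaming switching lemmas (e.g., [8]) compare sampling with and without replacement. We need a local version, which bounds the effect of a very small change in the collision rate.

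▶ **Lemma 10.** *Let $|A|=a\ge2b$, and run an $s$-bit algorithm for $b$ steps from a fixed state. Let $P$ be the law of its final state on IID uniform samples from $A$. Let $P'$ be the law when a uniform $i\in A$ is chosen first and the samples come from $A-i$. Then*

$$d_{TV}(P,P')\le\frac{\lceil\log_2b\rceil}{a}\sqrt{\frac{12sb}{a}}.$$

**Proof.** Take expectations with samples from $A$. For an interval $I\subseteq[b]$, let

$$\beta_i^I=\frac{\mathbf 1[i\text{ does not occur during }I]}{(1-1/a)^{|I|}}\in[0,2],\qquad\xi^I=\beta^I-\mathbf 1.$$

The variable $\beta_i^{[b]}$ is the likelihood ratio of sampling from $A-i$. So for any event $F$ about the final state,

$$P'(F)-P(F)=\frac1a\,\mathbf E\Big[\mathbf 1_F\sum_i\xi_i^{[b]}\Big].$$

Split $[b]$ recursively into a binary tree of depth $\lceil\log_2b\rceil$. If $I$ has left and right children $I_0,I_1$, then $\xi_i^I=\xi_i^{I_0}+\xi_i^{I_1}+\xi_i^{I_0}\xi_i^{I_1}$. At a leaf, $\sum_i\xi_i^I=0$. Consequently,

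$$\sum_i\xi_i^{[b]}=\sum_{I\text{ internal}}\langle\xi^{I_0},\xi^{I_1}\rangle.$$

Let $\mu_I$ be the conditional mean of $\xi^{I_0}$ given the state at the end of $I_0$. Past and future are independent given this state. We may therefore replace $\langle\xi^{I_0},\xi^{I_1}\rangle$ by $X_I=\langle\mu_I,\xi^{I_1}\rangle$ inside the expectation. By Lemma 5, $\mathbf E\|\mu_I\|^2\le3s$.

The covariance matrix of $\xi^{I_1}$ has diagonal entries $(1-1/a)^{-|I_1|}-1\le2|I_1|/a$. Its off-diagonal entries are equal and nonpositive, and its row sums are nonnegative because it is positive semidefinite. Its norm is thus at most $4|I_1|/a$. Since $\xi^{I_1}$ has mean zero and is independent of $\mu_I$, we get $\mathbf EX_I^2\le12s|I_1|/a$.

The intervals at one depth are disjoint, and the corresponding $X_I$, taken from left to right, are martingale differences. Their sum has second moment at most $12sb/a$. Apply Cauchy–Schwarz at each depth and add the results. ◀

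### 4.2 Streaming Lower Bound

▶ **Theorem 11.** *Let $0<\epsilon\le1/100$ and $s\ge1$. Any $s$-bit algorithm that, for every nonempty $S\subseteq[n]$, estimates $|S|$ up to a factor $1\pm\epsilon$ with probability at least $2/3$ requires*

$$t=\Omega\left(\frac1{\log^2n}\min\left\{\frac n{\epsilon^2s},\ \frac n{\epsilon\sqrt s},\ \frac{n^2}s\right\}\right)$$

*samples. It also requires $t=\tilde\Omega(\min\{\sqrt n/\epsilon,n\})$. Hence (1) is optimal.*

**Proof.** By shrinking the universe, assume that $16$ divides $n$. Neither bound changes as $\epsilon$ falls below $1/n$, so assume $\epsilon\ge1/n$. Let $M=3n/8$, and let $\Delta$ be the least even integer exceeding $\epsilon n$. Then $\Delta\le3\epsilon n\le n/20$ and $(1+\epsilon)M<(1-\epsilon)(M+\Delta)$. So the final states for a random $M$-set and a random $(M+\Delta)$-set must be at total variation distance at least $1/3$.

Cut the stream into $T=\lceil t/b\rceil$ blocks of length $b=\min\{t,n/16\}$, padding with ignored samples. A block of *type $a$* is generated by choosing a fresh uniform $a$-subset of $S$ and drawing $b$ IID samples from it. The real blocks have type $|S|$.

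By Lemma 10, averaged over the subset and the starting state, lowering the type of one block from $a>M$ to $a-1$ changes the law of the final state by $O(n^{-1}\sqrt{sb/n}\,\log n)$. At most $T\Delta$ such steps give every block type $M$. For both set sizes, the total change is therefore

$$O\big(\epsilon T\sqrt{sb/n}\,\log n\big).\tag{11}$$

A player in the game of Section 3 can generate a block of type $M$ from her tuple $Y$ without knowing $|S|$. She draws $b$ IID uniform values from $[M]$ and replaces every occurrence of the $j$th distinct value by $Y_j$. The pattern of repeats has the correct law. Given the pattern, the labels form a uniform tuple of distinct elements of $S$, as required. She runs the algorithm on this block, starting from the previous player's message, and announces its state.

*Case 1: $t\le n/16$.* There is one player. For a uniformly random $S$ of either size, her input is a uniform tuple of distinct elements of $[n]$, so her message has the same law in both cases. Hence (11) is $\Omega(1)$, which gives $t=\Omega(n/(\epsilon^2s\log^2n))$.

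*Case 2: $t>n/16$.* Now $T\le32t/n$. If $T>n$, then $t=\Omega(n^2)$ and we are done. Otherwise Theorem 4 and (11) give

$$\frac13\le O(\log n)\cdot\left(\sqrt{sT/n}+\epsilon T\sqrt s\right).$$

So $T=\Omega(n/(s\log^2n))$ or $T=\Omega(1/(\epsilon\sqrt s\log n))$. This proves the first bound.

For the second, note that any algorithm can be run with $t\lceil\log_2n\rceil$ bits by storing its samples. Substituting this for $s$ in the first bound gives $t=\tilde\Omega(\min\{\sqrt n/\epsilon,\ (n/\epsilon)^{2/3},\ n\})$. The middle term equals $(\sqrt n/\epsilon)^{2/3}n^{1/3}$, so it is at least the smaller of the other two. ◀

## 5 Conclusions

When a data set is supersampled, a longer stream both enlarges the set that can be marked and sharpens the measurement of that set. The two gains multiply to give the trade-off $s\cdot t^2\approx n^2/\epsilon^2$, and no algorithm gains more. Several questions remain:

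1. (Logarithms) What are the exact logarithmic factors in (1)? In particular, must each phase of the sweep wait until it has seen every element?
2. (Nearly Uniform Sampling) The sweep relies on the smallest elements of $S$ having the same probability as the rest. How much non-uniformity can the square-root law tolerate?
3. (Repeated Speakers) Lemma 9 uses the fact that each player speaks once. Does Theorem 4 still hold when each player may spread her $s$ bits over many turns?
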